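# A Known Linear Grammar with Random Probabilities Can Be as Hard to Learn as Noisy Parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual proof that stochastic grammars are hard to learn hides a parity function in the non-terminals. It needs exactly tuned probabilities, and it breaks down when these are drawn at random. One may therefore hope that every grammar is easy to learn for most choices of its probabilities. We show that, if noisy parity is hard, this is false already for linear grammars whose rules are given to the learner.

We construct a polynomial-size family of ambiguous, acyclic linear grammars with at most two rules per non-terminal. The probabilities are drawn independently and uniformly from [0, 1], or from any smaller fixed interval centred at 1/2. Under the noisy parity assumption, a polynomial-time algorithm working from positive examples has only a vanishing chance of producing string probabilities within variation distance 1/8 of the true ones. For statistical query algorithms we prove a superpolynomial lower bound with no assumption. With unlimited time, polynomially many examples suffice.

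## 1 Introduction

A stochastic context-free grammar is commonly learned in two stages. A set of rules is chosen, and the probabilities are then fitted to unparsed strings, usually by the inside–outside algorithm [Bak79].

De la Higuera and Oncina [dlHO03] carried out both stages for stochastic deterministic linear grammars, in the paradigm of identification in the limit with probability one. They also found the paradigm too weak. It accepts their class although some of its members simulate parity functions, and they suspected that it might accept all context-free grammars, through mere enumeration. They asked for a better criterion of polynomial distribution learning.

A worst-case criterion is too strong, since noisy parity defeats it even for deterministic automata [KMR+94]. That counterexample, however, is fragile. Each layer of the automaton has two states, which record the parity so far, and both must give the next letter exactly the same probability. With random probabilities the next letter betrays the state, and the secret can be read one bit at a time.

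Many positive results rest on excluding such coincidences. They cover distinguishable deterministic automata [RST98, CT04], nonsingular hidden Markov models [MR06], and some overcomplete hidden Markov models with generic or perturbed emissions [SKLV17, BCPV19]. For context-free grammars there are consistent estimators under anchoring conditions [CF20], and learning methods for random layered grammars [PCW26].

This suggests a criterion in the spirit of smoothed analysis [ST04]: the learner must succeed for *every* set of rules, but only for *most* probabilities. Is every context-free grammar learnable in this sense?

We show that the answer is no, assuming that no polynomial-time algorithm distinguishes noisy parity from random labels. The failure occurs for an explicit family of ambiguous linear grammars, under conditions that favour the learner:

- The rules are known, so that only the second stage is left.
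- The probabilities are independent and uniformly distributed. They may be confined to [0.49, 0.51].
- The hypothesis may be any program that computes string probabilities.
- The error may be as large as 1/8, and the learner need only succeed on a constant fraction of the draws.

Earlier hardness results for estimation [AW92, CS12] concern worst-case data. The obstructions in [HKL12, SKLV17] concern the recovery of parameters, and do not prevent learning the distribution. The closest result in spirit is the hardness of learning depth-three neural networks with slightly perturbed weights [DSV23]. We know of no earlier computational lower bound for learning the distribution of a known grammar with uniformly random probabilities.

The construction has three ingredients. First, a linear grammar can write bits on the left while it accumulates their parity in the *length* of what it writes on the right. No non-terminal remembers the parity, so no rule probability can betray it. Second, although regression on that length would normally reveal the secret, random probabilities can conceal it: a shift of the length by one is absorbed into a slightly different, equally likely, choice of probabilities. Third, the secret need not be written in the rules. Of two unlikely derivations, one is usually far less likely than the other, and the identity of the likelier one is a random bit.

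Two general techniques are borrowed. Matching moments and then smoothing is familiar from lower bounds for mixtures [DKS17]. The last step of the statistical query bound is the standard orthogonality argument for parities [Kea98].

Section 2 gives the definitions and the criterion. Section 3 constructs the grammars, and Section 4 proves the lower bounds. Three auxiliary proofs are in the appendix.

## 2 Definitions

### 2.1 Languages and Grammars

The empty string is λ. A grammar is *linear* if its rules have the form X → uYv or X → u, where X, Y are non-terminals and u, v are terminal strings. Its *size* is the total length of its rules. It is *acyclic* if no non-terminal derives, in one or more steps, a string containing itself.

A grammar is *deterministic linear* [dlHO03] if its rules have the form X → aYw or X → λ, with at most one rule of the first form for each non-terminal X and letter a.

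A *switch* is a non-terminal with exactly two rules. For bit vectors, ⟨s, x⟩ is the inner product modulo 2.

### 2.2 Stochastic Languages

An *assignment* Θ gives each non-terminal a probability distribution on its rules. The probability p_Θ(w) is the sum, over the derivations of w, of the product of the probabilities of the rules used. The assignment is *consistent* if these numbers sum to 1. *Examples* are independent draws from p_Θ.

A *hypothesis* is a circuit computing a nonnegative function p′ on strings up to some length; p′ is zero on longer strings. Its *error* is

dist(p_Θ, p′) = ½ Σ_w |p_Θ(w) − p′(w)|.

Estimated grammars and next-letter predictors both yield hypotheses of this kind.

Fix σ ∈ (0, 1/2] and let I = [1/2 − σ, 1/2 + σ]. Suppose that every non-terminal has one or two rules. An assignment is *σ-random* if the probabilities of the first rules of the switches are independent and uniform on I. Constants in O(·), and degrees of polynomials, may depend on σ.

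### 2.3 Learning Criteria

**Definition 1.** A class of grammars is *learnable for almost all probabilities* if there is an algorithm that receives n, ℓ, ε, δ and examples, runs in time polynomial in n, ℓ, 1/ε and 1/δ, and has the following property. Take any grammar of size at most n in the class. Draw the distributions of its non-terminals independently and uniformly from their simplices. Then the probability that the assignment is consistent, that its expected string length is at most ℓ, and that the algorithm nevertheless fails to reach error ε, is at most δ.

When every non-terminal has one or two rules, this draw is the 1/2-random one. The next statement is a routine consequence of state merging [RST98, CT04]. It is included only to show that the criterion is not defeated by the usual parity example.

**Proposition 1.** Fix g ≥ 0. The deterministic linear grammars in which every rule X → aYw has |w| = g are learnable for almost all probabilities.

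*Proof.* See the appendix. ∎

These classes include grammars for all regular languages, for the even palindromes and for {aⁿbⁿ}.

**Definition 2.** In the *noisy parity problem* of dimension k, an algorithm may request independent pairs (d, y), with d uniform in {0,1}ᵏ. There are two cases.

- In the *parity case*, y = ⟨v, d⟩ + e modulo 2. The secret v is drawn uniformly once, and each e is an independent bit equal to 1 with probability 1/16.
- In the *random case*, y is an independent uniform bit.

The *advantage* of the algorithm is the difference between its probabilities of answering "parity" in the two cases.

The *noisy parity assumption* says that every polynomial-time algorithm has advantage smaller than any inverse polynomial in k. This is the standard decision form of the assumption of [BFKL93].

A *statistical query* of tolerance ϑ is a function f from strings to [−1, 1]. A valid answer is any number within ϑ of the expectation of f. A statistical query learner receives valid answers in place of examples, and its computing time is unrestricted.

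## 3 A Linear Grammar That Hides a Parity

Let k be a power of two, large in terms of σ. Let U be uniform on I. By strict concavity, ρ = 2(E√U)² is less than 1. Fix a positive integer C with ρ^C ≤ 1/16, and put

m = C log₂ k,  N = 2k²·2ᵐ,  γ = (Nk⁴)⁻²,  B = 4k²/γ,  R = (N + 1)(2B + 1).

Let W be the least power of two with W ≥ 8R. Let h be the least integer with

W(2/3)ʰ ≤ (8Rk³)⁻².

The numbers N, 1/γ, B, R, W and 2ʰ are all bounded by a polynomial in k.

### 3.1 Lengths and Their Moments

We record the parity and the first k moments of a random length in the commutative ring

𝓡 = ℝ[ξ, τ] / (ξᵏ⁺¹, τ² − 1).

For a finitely supported measure μ on the integers, put

Ψ(μ) = Σ_t μ(t) τᵗ e^{tξ},

where the exponential is the truncated power series. The map Ψ turns convolution into multiplication. Moreover, Ψ(μ) = Ψ(μ′) says that μ and μ′ have the same moments of orders 0, …, k on the even integers, and likewise on the odd integers.

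**Lemma 1.** Let μ, μ′ be probability measures on {0, …, R} with Ψ(μ) = Ψ(μ′). Let D₀, …, D_k be independent, each with a law within ℓ₁-distance 1/(8R) of the uniform law on {0, …, W − 1}. Let κ be the law of 2(D₀ + … + D_k). Then

dist(μ ∗ κ, μ′ ∗ κ) ≤ 2⁻ᵏ.

*Proof.* Write ‖·‖ for the ℓ₁-norm of the coefficients of a polynomial. This norm is submultiplicative. For c ∈ {0,1}, put

F_c(Z) = Σ_j (μ − μ′)(2j + c) Zʲ.

The moment conditions make F_c divisible by (1 − Z)ᵏ⁺¹. An exact division by 1 − Z replaces the coefficients by at most R partial sums. Hence

F_c = (1 − Z)ᵏ⁺¹ Q_c, with ‖Q_c‖ ≤ Rᵏ⁺¹‖F_c‖.

The generating polynomial H_i of D_i satisfies

‖(1 − Z)H_i‖ ≤ 2/W + 2/(8R) ≤ 1/(2R).

Giving one factor 1 − Z to each H_i, we obtain ‖F_c H₀ ⋯ H_k‖ ≤ 2⁻ᵏ⁻¹‖F_c‖. These two products list the coefficients of (μ − μ′) ∗ κ, and ‖F₀‖ + ‖F₁‖ ≤ 2. ∎

The next lemma lets a small change of probabilities imitate a shift of the length.

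**Lemma 2.** One can compute, in time polynomial in k, distinct even integers u₀, …, u_k in [0, 2B] and an invertible rational matrix A with the following properties. For θ ∈ ℝᵏ⁺¹, write [θ] = Σ_j θ_j e^{u_j ξ} ∈ 𝓡.

1. [Aθ] = e^ξ [θ] and [A⁻¹θ] = e^{−ξ} [θ].
2. Each entry of A and of A⁻¹ is within γ of the corresponding entry of the identity matrix.
3. A preserves the sum of the coordinates, and preserves volume on the hyperplane Σ θ_j = 1.

*Proof.* See the appendix. ∎

### 3.2 The Rules

The alphabet is {0, 1, z}. A *tree* of depth j is a complete binary tree of new non-terminals, in which each internal node X with children X′, X″ has the rules X → X′ | X″.

We use three components. Each is entered at its root and has an *exit*, a non-terminal Y.

- A **mask** is a tree of depth log₂ k. Its j-th leaf, for 1 ≤ j ≤ k, is a switch with right-hand sides Y z^{u_j} and Y z^{u_0}.
- A **smoothing die** is a tree of depth h + log₂ W. The last log₂ W branchings spell a *face* j ∈ {0, …, W − 1}. A leaf with face j has the single right-hand side Y z^{2j}.
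- The **noise die** is a tree of depth h + 3. The last three branchings spell a face in {0, …, 7}. A leaf has the single right-hand side Yz if its face is 0, and Y otherwise.

**Definition 3.** The grammar G_k has starting symbol X₁. For 1 ≤ i ≤ N, its *cell* i has the rules

- X_i → C_{i,0,1} | C_{i,1,1};
- C_{i,b,j} → C_{i,b,j+1} | 0 X_{i+1}, for b ∈ {0,1} and 1 ≤ j ≤ m;
- C_{i,b,m+1} → 1 M_{i,b} zᵇ, for b ∈ {0,1}.

Here M_{i,b} is the root of a mask of its own, with exit X_{i+1}. The non-terminal X_{N+1} is the root of the noise die. It is followed, each exit being the next root, by a *final mask*, by k + 1 smoothing dice, and by a non-terminal whose only right-hand side is λ.

This grammar is linear and acyclic, has at most two rules per non-terminal, and can be constructed in time polynomial in k. Every assignment is consistent. Its strings have the form x zᵗ, with x ∈ {0,1}ᴺ and t polynomially bounded.

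A derivation *completes branch b* of cell i if it reaches C_{i,b,m+1}. Let a_{i,b} be the probability of this event. The bits x_i are independent, and x_i = 1 with probability q_i = a_{i,0} + a_{i,1}. We divide the cells into k *blocks* of 2k·2ᵐ cells each.

The *vector* θ of a mask lists the probabilities that it writes u₀, …, u_k letters. If w_j is the probability of reaching its leaf j and U_j is the parameter of that leaf, then

θ_j = w_j U_j for 1 ≤ j ≤ k,  θ₀ = 1 − (θ₁ + … + θ_k).

Thus, given the parameters above the leaves, (θ₁, …, θ_k) is uniform on the box w₁I × … × w_kI.

**Definition 4.** An assignment with parameters in I is *good* if the following hold.

1. In every mask, each θ_j with j ≥ 1 is at distance at least 2γ from both ends of w_jI.
2. The law of the face of every die is within ℓ₁-distance 1/(8R) of uniform.
3. In every block, the product of the numbers |1 − 2q_i| is at most e⁻ᵏ.
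4. Σ_i min(a_{i,0}, a_{i,1}) ≤ 1/100.

**Proposition 2.** A σ-random assignment is good with probability 1 − O(k⁻²).

*Proof.* See the appendix. ∎

Under a good assignment, the noise die writes z with a probability p ∈ [0.12, 0.13]. Also, every coordinate of every mask vector is at least 2γ. For θ₀ this follows from θ₀ ≥ w₁(1 − U₁).

A hypothesis p′ defines a *predictor*. Given x, it sums p′(x zᵗ) over the even t and over the odd t, up to the largest t that G_k can produce. It returns the parity with the larger sum. This takes polynomially many evaluations of p′.

**Lemma 3.** If Θ is good and p′ has error at most 1/8, then its predictor finds the parity of t on a fresh example x zᵗ with probability at least 0.61.

*Proof.* Let b_i be the branch with the larger a_{i,b}. With probability at least 1 − 0.01 − 0.13 = 0.86, no cell completes its other branch and the noise die writes nothing. In that case t ≡ Σ b_i x_i modulo 2, because masks and smoothing dice write even numbers of letters.

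Let E be the set of strings x zᵗ, with t in the range above, that satisfy this congruence. Let E′ be the set on which the predictor is right. By construction p′(E′) ≥ p′(E). Therefore

p_Θ(E) − p_Θ(E′) ≤ Σ_w |p_Θ(w) − p′(w)| ≤ 1/4. ∎

## 4 Learning the Grammars G_k

We must turn noisy parity pairs into examples of G_k without knowing the secret. The assignment behind these examples must also be σ-random.

### 4.1 Separating a Secret from the Probabilities

For a good assignment Θ, define T(Θ) by changing the leaf parameters of each mask M_{i,1} so that its vector θ becomes Aθ. Nothing else is changed.

By Lemma 2(2), each coordinate moves by at most γ. By condition 1, the new parameters therefore lie in I. By Lemma 2(3), applied with the other parameters fixed, T is injective and preserves volume.

Draw a σ-random Θ. If it is good, put Θ′ = T(Θ). Otherwise draw Θ′ uniformly from the assignments with parameters in I that lie outside the image of T. Then Θ′ is σ-random too.

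Now draw s uniformly from {0,1}ᴺ, independently of Θ and Θ′. Obtain an assignment φ from Θ′ by exchanging the two branches of every cell i with s_i = 1. The exchange swaps the probabilities of the two rules of X_i, the parameters of the two chains C_{i,b,·}, and the parameters of the two masks. Since I is symmetric about 1/2, each exchange preserves the σ-random law. We have proved the following.

**Lemma 4.** The assignment φ is σ-random, the vector s is uniform, and φ and s are independent.

The simulator will know φ. It will learn about s only through noisy values of ⟨s, x⟩.

### 4.2 Simulating the Examples

The simulator cannot see the noise in these values, so it has to account for that noise on average. Let θ be the vector of the final mask and p the probability that the noise die writes z, both under φ. Define

α = (15(1 − p)θ − pAθ)/14,  β = (15pAθ − (1 − p)θ)/14.

Then

(15α + β)/16 = (1 − p)θ,  (α + 15β)/16 = pAθ.  (1)

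Define two measures on {0, …, 2B + 1}:

- ν₀ puts mass α_j on u_j and mass (A⁻¹β)_j on u_j + 1;
- ν₁ puts mass β_j on u_j and mass (A⁻¹α)_j on u_j + 1.

By Lemma 2, both have total mass 1, and

Ψ(ν_c) = τᶜ([α] + τ[β]).  (2)

Call φ *admissible* if ν₀ and ν₁ are nonnegative and φ satisfies condition 3 of Definition 4.

A *route* lists the rules that a derivation uses at the non-terminals X_i, for i ≤ N, and C_{i,b,j}. It determines x and the completed branches.

> **Algorithm 1.** Producing one example
>
> **Require:** an admissible φ, a route ω with word x, and a bit y.
>
> 1. Let J be the number of cells in which ω completes branch 1. Put c = y + J modulo 2.
> 2. For each completed branch, draw a length from its mask under φ. Let t₁ be the sum.
> 3. Draw t₂ from ν_c.
> 4. Draw the total length t₃ written by the smoothing dice under φ.
> 5. Return x z^{t₁+t₂+t₃}.

Draw ω according to φ. Let P_{φ,s} be the law of the output when y = ⟨s, x⟩ + e, with independent noise e of rate 1/16. Let P_{φ,*} be its law when y is an independent uniform bit.

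By (2), the parity of t₂ is c plus a bit whose law does not depend on c. Both t₁ and t₃ are even. So, when y is uniform, the parity of the number of letters z is uniform and independent of ω.

**Proposition 3.** If Θ is good, then φ is admissible and dist(p_Θ, P_{φ,s}) ≤ 2⁻ᵏ.

*Proof.* The assignments Θ and φ have the same numbers q_i, the same dice and the same final mask. The coordinates of that mask's vector θ are at least 2γ. Hence Aθ and A⁻¹θ lie coordinatewise between θ/2 and 3θ/2. Since p ∈ [0.12, 0.13],

- 14β ≥ (0.9 − 0.88)θ;
- 14A⁻¹β ≥ (1.8 − 1.32)θ;
- 14α and 14A⁻¹α are both at least 6θ.

Thus φ is admissible.

Fix a route ω. Exchange its branches in the cells with s_i = 1, and call the result ω′. The probability of ω′ under Θ equals that of ω under φ, and both routes have the same word x. It suffices to compare the numbers of letters z conditionally on these routes.

Suppose that ω completes branch b of cell i. Then ω′ completes branch b′ = b + s_i modulo 2. If ζ is the vector of M_{i,b′} under Θ, then the vector of M_{i,b} under φ is A^{b′}ζ. Under Θ, this cell writes b′ letters z and then the output of its mask. The law of the total has image

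τ^{b′} e^{b′ξ} [ζ] = τ^{b′} [A^{b′}ζ]

under Ψ.

Let Π be the product of the factors [A^{b′}ζ] over the completed branches. This is exactly the image of the law of t₁ in Algorithm 1. The sum of the bits b′ is congruent to J + ⟨s, x⟩. Including the noise die and the final mask, the true length before smoothing therefore has image

τ^{J+⟨s,x⟩} · Π · ((1 − p)[θ] + pτ[Aθ]).

By (2), the law of t₁ + t₂, averaged over e, has image

τ^{J+⟨s,x⟩} · Π · ((15 + τ)/16) · ([α] + τ[β]).

The two expressions are equal by (1). Both laws are supported on {0, …, R}, and both are then convolved with the same smoothing dice. Lemma 1 applies. ∎

### 4.3 The Lower Bounds

In both theorems the learner knows G_k and σ. Its probability of success is taken over a σ-random assignment and all other randomness.

**Theorem 1.** Fix σ ∈ (0, 1/2]. Suppose that a learner for G_k runs in time t₀ ≤ 2^{k/4} and returns a hypothesis of error at most 1/8 with probability η. Then the noisy parity problem of dimension k can be solved in time t₀·poly(k) with advantage at least η − O(k⁻²).

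*Proof.* Draw a σ-random φ and a uniform r ∈ {0,1}ᴺ. If ν₀ or ν₁ has a negative mass, answer "random". Otherwise convert each pair (d, y) into an example as follows.

Draw a route according to φ, conditioned on the sum of the bits x_i in block j being d_j modulo 2, for every j. This is done separately for each block, by rejection. If a block needs more than 2k attempts, answer "random". Then run Algorithm 1 with the bit y + ⟨r, x⟩.

Run the learner for at most t₀ steps on such examples, and test its predictor on k further ones. Answer "parity" if at least 55% of the predictions are right, and "random" in every other case.

*The random case.* The parity to be predicted in each test is a fresh uniform bit, independent of x and of the predictor. By Hoeffding's inequality, we answer "parity" with probability at most e^{−k/200}.

*The parity case.* Let v be the secret. For each cell i in block j, put s_i = r_i + v_j. Then s is uniform and independent of φ, and

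y + ⟨r, x⟩ = ⟨s, x⟩ + e.

By Lemma 4, the pair (φ, s) has the law it had in Section 4.1. For the analysis we may therefore couple it with a σ-random Θ as in that section.

Suppose that Θ is good. By condition 3, the vector of block parities of an unconditioned route is within distance ke⁻ᵏ of uniform. The rejection step fails with probability at most k2⁻ᵏ.

The reduction can work with 2k binary digits of each parameter and of each random number. This changes the law of an example by at most poly(k)·2⁻²ᵏ. It preserves the signs of the masses of ν₀ and ν₁, which are at least inverse polynomial by the proof of Proposition 3.

Together with Proposition 3, these bounds show that, given Θ, φ, r and v, the examples are independent and each has a law within 2^{−k/2} of p_Θ. Replacing all of them by true examples changes any probability by at most (t₀ + k)2^{−k/2}.

With true examples, Θ is good and the learner succeeds with probability at least η − O(k⁻²), by Proposition 2. By Lemma 3 and Hoeffding's inequality, the test is then passed with probability at least 1 − e^{−k/200}. ∎

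**Corollary 1.** Under the noisy parity assumption, for each fixed σ ∈ (0, 1/2], every polynomial-time learner reaches error 1/8 on G_k with probability O(k⁻²). In particular, acyclic linear grammars are not learnable for almost all probabilities, even if the rules are given.

*Proof.* The first statement follows from Theorem 1. For the second, take σ = 1/2, ε = 1/8 and δ = 1/2. The size of G_k and the lengths of its strings are polynomial in k. ∎

**Theorem 2.** Fix σ ∈ (0, 1/2]. Consider a learner for G_k that makes at most 2^{k/4} statistical queries of tolerance 2^{−k/3}. There is a way of giving valid answers under which it reaches error 1/8 with probability O(k⁻²).

*Proof.* Draw Θ, φ and s as in Section 4.1. Answer a query with its expectation under P_{φ,*} if φ is admissible and that answer is valid. Otherwise give the true expectation.

Fix an admissible φ. By Lemma 4, s is still uniform. Let P(x) be the law of x under φ. Let Q_y be the law of the output of Algorithm 1 for a random route and a fixed bit y. Then

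P_{φ,s}(x zᵗ) = P_{φ,*}(x zᵗ) + (−1)^{⟨s,x⟩} (7/16)(Q₀ − Q₁)(x zᵗ).

For a fixed query f, the difference between its expectations under these two laws is therefore

Δ(s) = Σ_x (−1)^{⟨s,x⟩} c(x), with |c(x)| ≤ P(x).

A word x determines its k block parities. So orthogonality and condition 3 give

E_s Δ(s)² = Σ_x c(x)² ≤ max_x P(x) ≤ ((1 + e⁻ᵏ)/2)ᵏ ≤ 2^{1−k}.

By Markov's inequality, |Δ(s)| exceeds half the tolerance with probability at most 2^{3−k/3}.

Fix the learner's random choices, and follow the run in which all answers come from P_{φ,*}. Its queries and its hypothesis do not depend on s. Add one more query, the indicator that the resulting predictor is right. Its expectation under P_{φ,*} is 1/2.

Except with probability (2^{k/4} + 1)2^{3−k/3}, all these queries have |Δ(s)| at most half the tolerance. If Θ is also good, Proposition 3 shows that all the answers are valid, so this run is the actual one. The predictor is then right with probability at most 1/2 + 2^{−k/3}. By Lemma 3, the error exceeds 1/8. Proposition 2 completes the proof. ∎

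In terms of the size n of the grammar, Theorem 2 says that either the number of queries or the inverse tolerance must exceed 2^{n^c}, for some c > 0 depending on σ.

## 5 Discussion and Conclusion

Learning for almost all probabilities is one answer to the request of [dlHO03]. It accepts the deterministic classes of Proposition 1, although they contain the usual parity grammars. Under the noisy parity assumption, it rejects the linear grammars, and hence the context-free grammars.

The obstacle is computing time. Let n be the size of G_k. A derivation visits each switch at most once, so changing every parameter by at most ε/n changes the distribution by at most ε. A grid of (O(n/ε))ⁿ assignments therefore approximates every target. The minimum distance estimate on that grid [DL01] reaches error O(ε) from polynomially many examples. Exhaustive search thus learns G_k, and the criterion excludes it.

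Each iteration of inside–outside uses the data only through averages of posterior rule counts, which lie in [0, 1] for G_k. Theorem 2 therefore applies to it when those averages are supplied as statistical queries, whatever the initialisation or restart strategy. Theorem 1 applies to it on an actual sample. Reading the left and right outputs as two tapes, the theorems also hold for probabilistic two-tape automata with unobserved alignment.

The result has limits. The grammars are designed for the purpose and are highly ambiguous. Some ambiguity is necessary when the rules are known, since otherwise one can parse and count. The polynomial bounding their size has a very large degree, which we have not tried to reduce. Randomness is applied to the probabilities of existing rules, and no new rules are added. Hypotheses must evaluate probabilities; we prove nothing about polynomial-time learners that return only a sampler.

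Two cases remain open. One is that of ambiguous regular grammars, which have no second side on which to accumulate a length. The other is that of unambiguous grammars with unknown rules, including the full deterministic linear class of [dlHO03].

## 6 Appendix

### 6.1 Proof of Proposition 1

Read a string from the outside in, as a sequence of *items*: pairs (a, w) with |w| = g, followed by an end mark. This needs no knowledge of the grammar. Each proper prefix of the sequence determines a non-terminal X. The next item has a law π_X whose nonzero entries are the rule probabilities of X.

Call X *branching* if it has at least two rules. Each of its rule probabilities then has density at most n and is independent of the probabilities of the other non-terminals. Put μ = δ/(12n³). By a union bound, except with probability δ/4, the law of each branching X has no entry above 1 − μ and differs from every other π_Y by at least μ in some entry.

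Put L = ⌈4ℓ/ε⌉ + 1 and ϑ = ε/(8nL²). We build L levels of nodes, each node being a set of prefixes that lead to one non-terminal. The first level consists of the empty prefix. To build the next level, use fresh examples as follows.

1. Estimate, to within ϑ, the probability of each one-item extension of each node. Discard the extensions whose estimate is below ϑ.
2. After each remaining extension that is not finished, compute the empirical law of the next item, with entrywise error at most min(μ/5, ε/(4nL)). The same is done initially for the empty prefix.
3. Merge extensions whose empirical laws are not point masses and agree to within μ/2.

Step 3 merges exactly the extensions that lead to the same branching non-terminal. Every other node has only one extension. The number of extensions therefore grows by at most n per level, and is at most nL² in total. Hoeffding's inequality gives all the estimates from polynomially many examples, except with probability δ/4. By Markov's inequality, their total length is polynomial except with probability δ/4.

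The hypothesis multiplies the empirical probabilities along the path of a string. It gives zero to strings that are discarded or too long. Couple the two processes item by item. Excessive length, discarded extensions and estimation error each contribute at most ε/4 to the probability of a difference. The error is thus at most ε. ∎

### 6.2 Proof of Lemma 2

We use the determinant-exchange method of [AK08], followed by the grid argument of [EZ64].

Start with any k + 1 distinct points u₀, …, u_k of the grid {0, 2, …, 2B}. Let L₀, …, L_k be their Lagrange polynomials. While some grid point u has |L_j(u)| > 2, replace u_j by u. This multiplies the absolute value of the Vandermonde determinant by |L_j(u)|. That value always lies between 1 and (2B)^{(k+1)²}, so the process stops after polynomially many steps. At the end, |L_j| ≤ 2 on the grid for every j.

Let M be the maximum of |L_j| on [−1, 2B + 1]. A. A. Markov's inequality says that a polynomial of degree at most k, bounded by M on an interval of length D, has derivative bounded there by 2k²M/D. Hence

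|L_j′| ≤ k²M/B = γM/4.

Every point of the interval is within 1 of the grid. So M ≤ 2 + γM/4, which gives M ≤ 4 and |L_j′| ≤ γ.

Let A^± be the matrix with entry L_j(u_l ± 1) in row j and column l. Since L_j(u_l) is the corresponding entry of the identity, both matrices are entrywise within γ of the identity. For every polynomial P of degree at most k, interpolation gives

Σ_j (A^±θ)_j P(u_j) = Σ_l θ_l P(u_l ± 1).

That is, [A^±θ] = e^{±ξ}[θ]. The map θ ↦ [θ] is injective, by the Vandermonde determinant, so A⁺ and A⁻ are inverse to each other. Taking A = A⁺ proves parts 1 and 2.

The sum of the coordinates of θ is the constant term of [θ], which multiplication by e^ξ preserves. Finally, e^ξ − 1 is nilpotent, so all eigenvalues of A equal 1. Its restriction to the vectors of sum zero thus has determinant 1. This proves part 3. ∎

### 6.3 Proof of Proposition 2

Write U = (1 − 2σ)/2 + 2σV, with V uniform on [0, 1]. Then U and 1 − U have the same law, and

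EU = 1/2,  EU² ≤ 1/3,  EU^{−1/2} ≤ 2.

The last bound follows by convexity from EV^{−1/2} = 2.

*Condition 1.* The distances from θ_j to the ends of w_jI are 2σw_jV and 2σw_j(1 − V), where V is uniform and independent of w_j. Since w_j is a product of log₂ k independent copies of U, we have E(w_jV)^{−1/2} ≤ 2k. By Markov's inequality, each distance is below 2γ with probability at most 2k√(γ/σ). There are 2k(2N + 1) distances, and √γ = 1/(Nk⁴). The total probability is O(k⁻²).

*Condition 2.* Let w_l be the probabilities of reaching the nodes at depth h of a die. Then

E Σ_l w_l² = (2EU²)ʰ ≤ (2/3)ʰ.

The law of the face is Σ_l w_l f_l, where f_l is the face law of the subtree below node l. The vectors f_l are independent of one another and of the w_l. Each has the uniform law as its mean and lies within Euclidean distance 1 of it. The expected squared Euclidean distance of the face law from uniform is therefore at most (2/3)ʰ.

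There are at most W faces, so the expected ℓ₁-distance is at most √(W(2/3)ʰ) ≤ 1/(8Rk³). Each of the k + 2 dice thus fails with probability at most k⁻³.

*Condition 3.* In any cell,

a_{i,0} = U₀S₀ and a_{i,1} = (1 − U₀)S₁,

where U₀ is a copy of U, each S_b is a product of m copies of U, and all the copies are independent. Hence Eq_i = 2⁻ᵐ and, by convexity, Eq_i² ≤ 3⁻ᵐ. As m ≥ 2,

E|1 − 2q_i| ≤ 1 − 2E[q_i(1 − q_i)] ≤ 1 − 2⁻ᵐ.

The cells are independent, so the product over a block has expectation at most e⁻²ᵏ. Some block violates the condition with probability at most ke⁻ᵏ.

*Condition 4.* We have

E min(a_{i,0}, a_{i,1}) ≤ E√(a_{i,0}a_{i,1}) ≤ ½(E√U)^{2m} = ½(ρ/2)ᵐ.

The sum over the N cells has expectation at most k²ρᵐ ≤ k⁻². It exceeds 1/100 with probability at most 100k⁻². ∎
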